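# EXPLICIT CONVERGENCE RATES OF PROJECTION ALGORITHMS FOR THE NON-CONVEX SEMIALGEBRAIC SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Qu and Qiu proved the convergence of two projection algorithms for the split feasibility problem with closed semialgebraic sets $C\subseteq R^n$ and $Q\subseteq R^m$, assuming bounded iterates. We obtain explicit rates for the same algorithms. To each closed semialgebraic set we attach an integer, its normal degree. Let the integer $\delta$ bound the product of the normal degrees of $C$ and $Q$. If $\delta\ge2$, the iterates $x^k$ converge at the rate $O(k^{-1/(\delta-1)})$ whenever they have a cluster point, and this rate is attained for every odd $\delta\ge3$. Without any boundedness assumption, the objective values converge at the rate $O(k^{-1/\delta})$, and $x^k$ converges linearly if $\delta=1$. For sets described by any number of polynomials of degree at most $D$, one can take $\delta=(2D-1)^{n+m}$. No convexity, consistency or constraint qualification is needed.

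**Key words:** *non-convex split feasibility problem, projection algorithm, Kurdyka-Łojasiewicz exponent, convergence rate*

**Mathematics Subject Classification:** *90C26, 90C30, 14P10*

## 1 Introduction

Given nonempty closed sets $C\subseteq R^n$, $Q\subseteq R^m$ and a real $m\times n$ matrix $A$, the split feasibility problem (SFP) asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

For convex sets the problem goes back to Censor and Elfving [9]. The standard method is Byrne's CQ algorithm [8], and Qu and Xiu [27] used an Armijo-type search to avoid computing $\|A\|$.

Sparsity constraints and combinatorial constraints lead to non-convex sets. Chen, Pong, Tan and Zeng [10] and Gibali, Sabach and Voldman [15] treated this case by means of the Kurdyka-Łojasiewicz (KL) property. Yang, Qu and Qiu [29] then proposed two projection algorithms with an Armijo-type search. For semialgebraic $C$ and $Q$ and bounded iterates $(x^k,y^k)$, they proved that $x^k$ converges in the first algorithm, that $(x^k,y^k)$ converges in the second, and that all cluster points are critical [29, Theorems 3.7 and 3.8]. These theorems give no rate and do not cover unbounded sequences.

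A KL exponent $\theta\in(\frac12,1)$ yields the rate $O(k^{-(1-\theta)/(2\theta-1)})$ [1, 2, 5], so the difficulty is to find $\theta$. The value $\frac12$ is known under polyhedrality or regularity assumptions [10, 25]. Borwein, Li and Yao [7] obtained explicit rates for cyclic projections onto intersecting sets defined by convex polynomials. Ochiai, Sekiguchi and Waki [26] expressed exact rates of alternating projections by multiplicities, for certain semialgebraic sets and a line.

Without convexity, the basic tool has been the bound of D'Acunto and Kurdyka [11] for a polynomial of degree $D\geq 2$ on $R^N$:

$$\theta\le 1-\frac{1}{D(3D-3)^{N-1}}. \tag{1.2}$$

Its extension to constrained problems in [24] uses a constraint qualification, and the exponent depends on the number of constraints. Effective Łojasiewicz inequalities for general semialgebraic functions are also available [4], but they require a polynomial description of the functions being compared. We know of no explicit rate for (1.1) with arbitrary closed semialgebraic sets.

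In this paper we obtain such a rate. We define the normal degree $\operatorname{nd}(S)$ of a closed semialgebraic set $S$, and take any integer $\delta\ge\operatorname{nd}(C)\operatorname{nd}(Q)$. For every matrix $A$ and both algorithms of [29] we prove the following.

- If $\delta\ge2$ and $\{x^k\}$ has a cluster point $x^*$, then $\|x^k-x^*\|=O(k^{-1/(\delta-1)})$. This rate is attained for every odd $\delta\ge3$.
- If $\delta\ge2$ and there is no cluster point, the objective values still converge at the rate $O(k^{-1/\delta})$. For even $\delta\ge4$, the exponent cannot be improved beyond $1/(\delta-1)$.
- If $\delta=1$, then $\{x^k\}$ is automatically bounded and converges linearly.
- For sets described by polynomials of degree at most $D$ one can take $\delta=(2D-1)^{n+m}$. For sets described by a fixed number of quadratics, $\delta$ can be taken polynomial in $n$ and $m$.

The constants in these estimates depend on the data and on the sequence. The exponents depend only on $\delta$.

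The proofs use several known ideas. Łojasiewicz inequalities are tested on a normalized blow-up as in Lejeune-Jalabert and Teissier [23], and the degree count on the blow-up is that of Ein and Lazarsfeld [13]. Specialization of Lagrangian varieties is classical, see [22]. At infinity, we compare the objective with a power of the norm, following work on gradient trajectories [16, 21]. Our contribution is to apply these tools to varieties covering the graph of the subdifferential, and to derive the resulting exponents and the examples that test them.

Section 2 contains the formulation and the preliminaries. Section 3 introduces the normal degree and proves two explicit inequalities, one on bounded sets and one at infinity. Section 4 gives the algorithms, the convergence theorem and the examples.

## 2 The Problem and Some Preliminaries

Throughout, $C$ and $Q$ are nonempty, closed and semialgebraic. For a closed set $S$, we write $P_S$ for the set-valued projection and $\iota_S$ for the indicator function. The letter $c$ denotes positive constants that may change from line to line. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

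Put $z=(x,y)$, $N=n+m$ and $f(z)=\frac12\|Ax-y\|^2$. As in [29], we consider

$$\min_z\ \psi(z):=f(z)+\iota_C(x)+\iota_Q(y). \tag{2.1}$$

The solutions of (1.1) correspond to the zeros of $\psi$.

**Definition 2.1** ([28]). A vector $\nu$ is a proximal normal to a closed set $S$ at $x\in S$ if $P_S(x+\tau\nu)=\{x\}$ for some $\tau>0$. The graph of the limiting normal cone $N_S$ is the closure of the set of such pairs $(x,\nu)$.

The limiting subdifferential of $\psi$ at $z\in C\times Q$ is

$$\partial\psi(z)=\nabla f(z)+N_{C\times Q}(z),\qquad N_{C\times Q}(z)=N_C(x)\times N_Q(y). \tag{2.2}$$

Its graph is closed. A point $z$ is critical if $0\in\partial\psi(z)$.

**Definition 2.2.** A set $S\subseteq R^n$ is described by the polynomials $g_1,\dots,g_s$ if membership of $x$ in $S$ depends only on the signs of $g_1(x),\dots,g_s(x)$. Such a set is called semialgebraic.

**Lemma 2.3** ([6]). (i) *Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.*

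(ii) *A semialgebraic function of $s>0$ is given, for small $s$, by a convergent Puiseux series, which may be differentiated term by term.*

In particular, the graph of $\partial\psi$ is semialgebraic.

Unless stated otherwise, a *variety* is an irreducible algebraic subset of some $\mathbb C^M$. Its degree is that of its projective closure. This equals the number of its points in a general affine subspace of complementary dimension.

**Lemma 2.4** ([14, 18, 19]). (i) *A product of varieties is a variety, and the degrees multiply. A variety of degree one is an affine subspace.*

(ii) *A variety of degree $e$ is the common zero set of polynomials of degree at most $e$.*

(iii) *A system of $M$ equations of degree at most $e$ in $\mathbb C^M$ has at most $e^M$ isolated solutions. For $M_1+M_2$ equations of bidegrees at most $(a_i,b_i)$ in $\mathbb C^{M_1}\times\mathbb C^{M_2}$, the bound is the coefficient of $X^{M_1}Y^{M_2}$ in $\prod_i(a_iX+b_iY)$.*

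(iv) *If an irreducible closed algebraic subset of $\mathbb P^M\times\mathbb C$ maps onto $\mathbb C$, then all its scheme-theoretic fibres have the same dimension and degree.*

(v) *A normal variety is smooth outside a subset of codimension two. A rational function on it with no pole along any prime divisor is regular.*

We write $a\cdot b=\sum_i a_ib_i$, also for complex vectors. On $\mathbb C^M\times\mathbb C^M$, with coordinates $(z,p)$, we use the forms $p\cdot dz$ and $\omega=\sum_i dp_i\wedge dz_i$. A polynomial differential form *vanishes on a variety* if its restriction to the smooth part is zero. The next lemma is classical (compare [22]), and we include a proof.

**Lemma 2.5.** (i) *A polynomial form that vanishes on a variety vanishes on all its subvarieties.*

(ii) *Let $\Lambda\subseteq\mathbb C^M\times\mathbb C^M$ be a variety on which $\omega$ vanishes. Fix integers $i,j$ and put $T_t(z,p)=(t^iz,t^jp)$ for $t\in\mathbb C\setminus\{0\}$. Let $\Lambda_0$ be the set of limits of sequences $T_{t_k}\zeta_k$ with $t_k\to0$ and $\zeta_k\in\Lambda$. Then $\Lambda_0$ is algebraic. Each of its irreducible components is invariant under all $T_t$ and has degree at most $\deg\Lambda$, and $\omega$ vanishes on it.*

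*Proof.* Let $Y'$ be a subvariety of codimension one in a variety $Y$. Some prime divisor in the normalization of $Y$ maps finitely onto $Y'$. At a general point of this divisor, the normalization has a holomorphic chart $(s,\sigma)$ in which the divisor is $\{s=0\}$ and maps biholomorphically onto an open subset of the smooth part of $Y'$.

(i) A form that vanishes on $Y$ pulls back to zero on this chart, so it vanishes on $Y'$. The general case follows by induction on the codimension.

(ii) Let $Y$ be the closure of $\{(T_t\zeta,t):\zeta\in\Lambda,\ t\ne0\}$. It is a variety of dimension $\dim\Lambda+1$, and $Y\cap\{t=0\}=\Lambda_0\times\{0\}$. Hence every component $Y'$ of $\Lambda_0$ has dimension $\dim\Lambda$. Lemma 2.4(iv), applied to the closure of $Y$ in $\mathbb P^{2M}\times\mathbb C$, gives $\deg Y'\le\deg\Lambda$. The set $\Lambda_0$ is invariant under the connected group $\{T_t\}$, and so is each of its components.

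Take a chart as above for $Y'\times\{0\}\subset Y$. After changing the coordinate $s$, we may assume that $t$ is a power of $s$. Each slice on which $s$ is a nonzero constant then maps into one set $T_t\Lambda$, and $\omega$ vanishes on this set because $T_t^*\omega=t^{i+j}\omega$. So the coefficients of $d\sigma_a\wedge d\sigma_b$ in the pull-back of $\omega$ vanish on a dense set. By continuity they vanish at $s=0$. □

**Lemma 2.6** ([1]). *Let $u_k>0$ be nonincreasing, and suppose that $u_k-u_{k+1}\ge c\,u_{k+1}^{1+\kappa}$ for large $k$, where $\kappa>0$. Then $u_k=O(k^{-1/\kappa})$.*

*Proof.* If $u_{k+1}\ge u_k/2$, then
$$u_{k+1}^{-\kappa}-u_k^{-\kappa}\ge\kappa u_k^{-1-\kappa}(u_k-u_{k+1})\ge\kappa c\,2^{-1-\kappa}.$$
Otherwise the left side is at least $(2^\kappa-1)u_1^{-\kappa}$. Summation gives the result. □

## 3 The Normal Degree and the KL Exponent

**Definition 3.1.** Let $S\subseteq R^n$ be nonempty, closed and semialgebraic. Its *normal degree* $\operatorname{nd}(S)$ is the least integer $e$ with the following property. The graph of $N_S$ is contained in a finite union of varieties in $\mathbb C^n\times\mathbb C^n$, each of degree at most $e$, on which $\nu\cdot dx$ vanishes.

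Only the largest degree matters, and the number of varieties plays no role. For a smooth algebraic set one can use its conormal variety, whose degree is closely related to the Euclidean distance degree [12]. The next result shows that $\operatorname{nd}(S)$ is always finite.

**Proposition 3.2.** (i) *If $S$ is described by $s$ polynomials of degree at most $D$, where $D\ge1$, then $\operatorname{nd}(S)\le(2D-1)^n$. If $D=2$, then also $\operatorname{nd}(S)\le(2n+1)^s$.*

(ii) $\operatorname{nd}(S\times S')\le\operatorname{nd}(S)\operatorname{nd}(S')$.

*Proof.* (i) Let $g_1,\dots,g_s$ describe $S$. For $I\subseteq\{1,\dots,s\}$ put
$$h_I=\tfrac12\sum_{i\in I}g_i^2,\qquad \Gamma_I=\{(x,\nabla h_I(x)):x\in\mathbb C^n\}.$$
The form $\omega$ vanishes on the variety $\Gamma_I$, because the Hessian of $h_I$ is symmetric. By Lemma 2.4(iii), $\deg\Gamma_I\le(2D-1)^n$.

If $D=2$, introduce unknowns $\lambda_i$, $i\in I$. A general affine section of $\Gamma_I$ of codimension $n$ is given by the equations $\lambda_i=g_i(x)$ and by $n$ equations that are affine in $(x,\sum_i\lambda_i\nabla g_i(x))$. Their bidegrees in $(x,\lambda)$ are at most $(2,1)$ and $(1,1)$, respectively. Hence
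$$\deg\Gamma_I\le\sum_j\binom{|I|}{j}\binom nj2^j\le(2n+1)^s.$$

Apply Lemma 2.5(ii) to $\Gamma_I$ with $T_t(x,\nu)=(x,\nu/t)$, and call the limit set $\Lambda_I$. Its components obey the same degree bounds. By invariance, $(0,\nu)$ is tangent to each component at every smooth point $(x,\nu)$. Contracting $\omega$ with this vector shows that $\nu\cdot dx$ vanishes on the component.

It remains to show that the closed set $\bigcup_I\Lambda_I$ contains every proximal normal pair $(\bar x,\nu)$. Let $P_S(\bar x+\tau\nu)=\{\bar x\}$ and $I=\{i:g_i(\bar x)=0\}$. Choose a closed ball $U\subset R^n$ around $\bar x$ on which the other $g_i$ keep their signs. All zeros of $h_I$ in $U$ then lie in $S$. For $t>0$, let $x_t$ minimize
$$\tfrac12\|x-\bar x-\tau\nu\|^2+h_I(x)/t$$
over $U$. Any cluster point of $x_t$ as $t\to0$ is a zero of $h_I$ that is no farther from $\bar x+\tau\nu$ than $\bar x$ is. Thus $x_t\to\bar x$. For small $t$ the minimizer is interior, and
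$$\nabla h_I(x_t)/t=\bar x+\tau\nu-x_t\to\tau\nu.$$
So $(\bar x,\tau\nu)\in\Lambda_I$, and $(\bar x,\nu)\in\Lambda_I$ by invariance.

(ii) Take products of the covering varieties and use Lemma 2.4(i). □

From now on, $\delta$ is an integer with
$$\delta\ge\operatorname{nd}(C)\operatorname{nd}(Q). \tag{3.1}$$

**Lemma 3.3.** *The graph of $\partial\psi$ is contained in a finite union of varieties $\Lambda\subseteq\mathbb C^N\times\mathbb C^N$, each of degree at most $\delta$, on which $p\cdot dz-df$ vanishes.*

*Proof.* Cover the graph of $N_{C\times Q}$ by means of Proposition 3.2(ii), and apply the map $(z,\nu)\mapsto(z,p)=(z,\nu+\nabla f(z))$. Since $f$ is a quadratic form, this map is a linear isomorphism and preserves degrees. Moreover $p\cdot dz-df=\nu\cdot dz$. The claim follows from (2.2). □

**Lemma 3.4.** *Let $h$ be a polynomial on $\mathbb C^N$. Let $\Lambda\subseteq\mathbb C^N\times\mathbb C^N$ be a variety of degree at most $e$ on which $p\cdot dz-dh$ vanishes. Then every point $(\bar z,0)\in\Lambda$ has a neighborhood in $\Lambda$ on which*
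$$|h(z)-h(\bar z)|^{e}\le c\,\|p\|^{e+1}. \tag{3.2}$$

*Proof.* If $p$ is identically zero on $\Lambda$, then $h$ is constant on $\Lambda$. So assume that it is not, and put $q=\dim\Lambda\ge1$.

Let $\bar\Lambda\subseteq\mathbb P^{2N}$ be the projective closure. Its blow-up along the ideal of the linear forms $p_1,\dots,p_N$ is the closure of the graph of $[p_1:\dots:p_N]$ in $\bar\Lambda\times\mathbb P^{N-1}$. Let $X$ be the normalization of the blow-up, and let $\pi:X\to\bar\Lambda$ be the resulting proper birational map. The pulled-back ideal defines an effective Cartier divisor
$$E=\sum_i a_iE_i,$$
where the $E_i$ are prime divisors and the $a_i$ are positive integers.

We first bound the $a_i$. Let $L_1$ and $L_2$ be the pull-backs to $X$ of the hyperplane classes of $\mathbb P^{2N}$ and $\mathbb P^{N-1}$. Then $L_1-L_2$ is the class of $E$, and $L_1^q=\deg\Lambda$. Both classes are base point free, so $L_2^q$ and all the numbers $E_i\cdot L_1^jL_2^{q-1-j}$ are nonnegative integers. The map $X\to\mathbb P^{2N}\times\mathbb P^{N-1}$ is finite, so $L_1+L_2$ is ample and $E_i\cdot(L_1+L_2)^{q-1}>0$. For each $i$, at least one of the numbers $E_i\cdot L_1^jL_2^{q-1-j}$ is therefore positive. It follows that
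$$e\ge L_1^q-L_2^q=\sum_i a_i\sum_{j=0}^{q-1}E_i\cdot L_1^jL_2^{q-1-j}\ge\sum_i a_i. \tag{3.3}$$

Next we bound the order of vanishing of $h$. Regard $z$, $p$ and $h$ as regular functions on $\pi^{-1}(\Lambda)$. Fix $\xi\in\pi^{-1}(\bar z,0)$, and let $E_i$ contain $\xi$. At a general point of $E_i\cap\pi^{-1}(\Lambda)$ choose holomorphic coordinates $(s,\sigma)$ with $E_i=\{s=0\}$. Every $p_j$ is divisible by $s^{a_i}$. Since $dh=p\cdot dz$, all first partial derivatives of $h$ in this chart are divisible by $s^{a_i}$.

The derivatives in $\sigma$ show that $h$ is constant on the irreducible set $E_i\cap\pi^{-1}(\Lambda)$. This set contains $\xi$, so the constant is $h(\bar z)$. The derivative in $s$ then shows that $h-h(\bar z)$ vanishes along $E_i$ to order at least $a_i+1$.

Let $\varphi$ be a local equation of $E$ at $\xi$. Near $\xi$, the quantities $|\varphi|$ and $\|p\|$ are bounded by constant multiples of each other. Along each $E_i$ through $\xi$, the rational function $(h-h(\bar z))^e/\varphi^{e+1}$ has order at least
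$$e(a_i+1)-(e+1)a_i=e-a_i\ge0,$$
by (3.3). It has no other possible poles near $\xi$. By Lemma 2.4(v) it is regular at $\xi$, so (3.2) holds near $\xi$.

Finitely many such neighborhoods cover the compact fibre $\pi^{-1}(\bar z,0)$. Since $\pi$ is proper and surjective, (3.2) holds near $(\bar z,0)$ in $\Lambda$. □

**Remark 3.5.** For a polynomial $h$ of degree $D\ge2$ on $R^N$, the complex graph of $\nabla h$ has degree at most $(D-1)^N$. Lemma 3.4 therefore replaces the denominator in (1.2) by $(D-1)^N+1$. For an isolated real zero of $h$, this bound is due to Gwoździewicz [17].

**Theorem 3.6.** *Let $\psi^*\in R$ and $u=\psi-\psi^*$. For every bounded set $\Omega$ there are $c,\eta>0$ such that*
$$\|p\|\ge c\,u(z)^{\delta/(\delta+1)}\quad\text{whenever } z\in\Omega,\ 0<u(z)<\eta,\ p\in\partial\psi(z).$$

*Proof.* Otherwise there are $z_j\in\Omega$ and $p_j\in\partial\psi(z_j)$ with $0<u(z_j)\to0$ and $\|p_j\|=o(u(z_j)^{\delta/(\delta+1)})$. Along a subsequence, the pairs $(z_j,p_j)$ lie in one variety of Lemma 3.3 and converge to a point $(\bar z,0)$ with $f(\bar z)=\psi^*$. This contradicts Lemma 3.4. □

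Unbounded sequences require a counterpart at infinity.

**Theorem 3.7.** *Let $\delta\ge2$, $\psi^*\in R$ and $u=\psi-\psi^*$. For every $K>0$ there is $B>0$ such that the following hold whenever $\|x\|\ge B$, $0<u(z)\le1/B$ and $p\in\partial\psi(z)$:*

(a) $\|x\|\,\|p\|\ge u(z)/B$;

(b) *if $\|x\|\,\|p\|\le Ku(z)$, then $u(z)\,\|x\|^{2/(\delta-1)}\le B$.*

*Proof.* Suppose that no $B$ works. By Lemma 2.3 there is a semialgebraic arc $(z(s),p(s))$ that violates the assertion with $B=1/s$. Whichever of (a) and (b) fails, we have $\|x\|\|p\|\le Ku$ for small $s$. Since $Ax-y$ is bounded on the arc, $\|z\|\asymp\|x\|$. Thus, as $s\to0$,
$$z=s^{-\beta}(Z+o(1)),\qquad u=s^{\gamma}(U+o(1)),\qquad p=s^{\beta+\gamma}(P+o(1)),$$
with positive rationals $\beta,\gamma$, with $Z\ne0$ and with $U>0$.

For small $s$ the arc is analytic, and its Zariski closure is an irreducible curve in one variety $\Lambda$ of Lemma 3.3. Lemma 2.5(i) gives $u'=p\cdot z'$. Comparing leading terms, we get $\gamma U=-\beta\,P\cdot Z$. Hence
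$$P\cdot Z\ne0. \tag{3.4}$$
In particular $\|x\|\|p\|\asymp u$, so (a) holds on the arc for small $s$.

Write $\gamma/\beta=a/b$ with coprime positive integers $a,b$. The form $\omega=d(p\cdot dz-df)$ vanishes on $\Lambda$, so Lemma 2.5(ii) applies with
$$T_t(z,p)=(t^bz,\ t^{-a-b}p).$$
Taking $t=s^{\beta/b}$ along the arc shows that $(Z,P)\in\Lambda_0$. Let $Y$ be a component of $\Lambda_0$ containing $(Z,P)$. Then $\deg Y\le\delta$, the form $\omega$ vanishes on $Y$, and $Y$ contains $T_t(Z,P)$ for all $t\ne0$.

By (3.4), $\omega$ does not vanish on the plane $\{(\sigma_1Z,\sigma_2P):\sigma_1,\sigma_2\in\mathbb C\}$. By Lemma 2.5(i), this plane is not contained in $Y$. Lemma 2.4(ii) therefore provides a nonzero polynomial $G(\sigma_1,\sigma_2)$ of degree at most $\delta$ such that
$$G(t^b,t^{-a-b})=0\quad\text{for all }t\ne0.$$
Two distinct monomials of $G$ must give the same power of $t$. Their exponent vectors differ by a nonzero integer multiple of $(a+b,b)$, so $a+2b\le\delta$. Consequently
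$$\frac\gamma\beta=\frac ab\ge\frac1b\ge\frac2{\delta-1}.$$
Thus $u\|x\|^{2/(\delta-1)}$ is bounded on the arc, and (b) also holds for small $s$. This is a contradiction. □

## 4 The Projection Algorithms and Convergence Analysis

The following are Algorithms 3.1 and 3.2 of [29]. We allow $\mu\in(0,1)$ in place of $\mu\in(0,\frac12)$. We omit the stopping test, since the iterates stay constant once $Ax^k=y^k$.

**Algorithm 4.1.**

**Step 0** Choose $l,\mu\in(0,1)$ and $x^0\in C$. Set $k=0$.

**Step 1** Take $y^{k+1}\in P_Q(Ax^k)$. Try $\alpha_k=1,l,l^2,\dots$ until the chosen point
$$x^{k+1}\in P_C\big(x^k-\alpha_kA^T(Ax^k-y^{k+1})\big)$$
satisfies
$$\alpha_k\|A^TA(x^{k+1}-x^k)\|\le\mu\|x^{k+1}-x^k\|. \tag{4.1}$$

**Step 2** Increase $k$ by one and return to Step 1.

**Algorithm 4.2.**

**Step 0** Choose $l,\mu\in(0,1)$, $x^0\in C$ and $y^0\in Q$. Set $k=0$.

**Step 1** Try $\alpha_k=1,l,l^2,\dots$ until the chosen point $x^{k+1}\in P_C\big(x^k-\alpha_kA^T(Ax^k-y^k)\big)$ satisfies (4.1).

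**Step 2** Try $\beta_k=1,l,l^2,\dots$ until the chosen point $y^{k+1}\in P_Q\big(y^k-\beta_k(y^k-Ax^{k+1})\big)$ satisfies $\beta_k\|y^{k+1}-y^k\|\le\mu\|y^{k+1}-y^k\|$.

**Step 3** Increase $k$ by one and return to Step 1.

Put $z^k=(x^k,y^k)$. To treat both methods together, let $w^k=x^k$ for Algorithm 4.1 and $w^k=z^k$ for Algorithm 4.2. Write $d_k=\|w^{k+1}-w^k\|$. The next lemma is essentially contained in [29].

**Lemma 4.1.** *The searches terminate, and the stepsizes are bounded away from zero. With $\rho_1=(1-\mu)/2$, there are $\rho_2>0$ and $p^{k+1}\in\partial\psi(z^{k+1})$ such that, for $k\ge1$,*
$$\psi(z^k)-\psi(z^{k+1})\ge\rho_1d_k^2,\qquad \|p^{k+1}\|\le\rho_2d_k. \tag{4.2}$$

*Proof.* The tests hold as soon as $\alpha_k\|A\|^2\le\mu$ and $\beta_k\le\mu$. This proves the first assertion.

Let $\Delta x=x^{k+1}-x^k$ and $\Delta y=y^{k+1}-y^k$. Let $y$ be the point used in the $x$-update, and put $g=A^T(Ax^k-y)$. Since $x^k\in C$, the definition of the projection gives $\|\Delta x+\alpha_kg\|\le\alpha_k\|g\|$. Hence
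$$\|\Delta x\|\le2\|g\|,\qquad g\cdot\Delta x\le-\frac{\|\Delta x\|^2}{2\alpha_k}. \tag{4.3}$$
By (4.1), $\|A\Delta x\|^2\le\mu\|\Delta x\|^2/\alpha_k$. As $\alpha_k\le1$, we obtain
$$f(x^{k+1},y)-f(x^k,y)=g\cdot\Delta x+\tfrac12\|A\Delta x\|^2\le-\rho_1\|\Delta x\|^2. \tag{4.4}$$
The $y$-update does not increase $f$ in Algorithm 4.1. In Algorithm 4.2, the same computation shows that it decreases $f$ by at least $\rho_1\|\Delta y\|^2$.

By (2.2) and the optimality conditions of the projections, we may take
$$p^{k+1}=\big(A^TA\Delta x-\alpha_k^{-1}\Delta x,\ -A\Delta x\big)$$
in Algorithm 4.1, and
$$p^{k+1}=\big(A^TA\Delta x-\alpha_k^{-1}\Delta x-A^T\Delta y,\ (1-\beta_k^{-1})\Delta y\big)$$
in Algorithm 4.2. Both vectors are $O(d_k)$. □

We can now prove the main result.

**Theorem 4.2.** *Let $C$ and $Q$ be nonempty closed semialgebraic sets, let $A$ be any $m\times n$ matrix, and let $\delta\ge\operatorname{nd}(C)\operatorname{nd}(Q)$ be an integer. Let $\{z^k\}$ be generated by Algorithm 4.1 or Algorithm 4.2, and put $\psi^*=\lim_k\psi(z^k)$. Then every cluster point of $\{z^k\}$ is critical, and the following assertions hold.*

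(i) *If $\delta=1$, then $\{w^k\}$ has finite length and converges R-linearly.*

(ii) *If $\delta\ge2$ and $\{x^k\}$ has a cluster point, then $\{w^k\}$ converges to a point $w^*$, and*
$$\|w^k-w^*\|\le\sum_{j\ge k}d_j=O\big(k^{-\frac1{\delta-1}}\big),\qquad \psi(z^k)-\psi^*=O\big(k^{-\frac{\delta+1}{\delta-1}}\big).$$

(iii) *If $\delta\ge2$ and $\{x^k\}$ has no cluster point, then*
$$\psi(z^k)-\psi^*=O\big(k^{-\frac1\delta}\big),\qquad \|x^k\|=O\big(k^{\frac12-\frac1{2\delta}}\big).$$

*Proof.* Put $u_k=\psi(z^k)-\psi^*$. By (4.2), $u_k$ decreases to zero, $d_k\to0$ and $p^k\to0$. Since the graph of $\partial\psi$ is closed, cluster points are critical. If some $u_k$ is zero, then $\{w^k\}$ is eventually constant and the assertions are clear. So assume that all $u_k$ are positive. From (4.2),
$$u_k-u_{k+1}\ge c\,\|p^{k+1}\|^2. \tag{4.5}$$

(i) The varieties of Lemma 3.3 are now affine subspaces. Let $\Lambda$ be one that contains $(z^k,p^k)$ for infinitely many $k$. Its projection to the $p$-space is closed and $p^k\to0$, so $\Lambda'=\Lambda\cap\{p=0\}$ is a nonempty affine subspace. Since $df=p\cdot dz$ on $\Lambda$, the function $f$ has a constant value $f_\Lambda$ on $\Lambda'$.

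By linear algebra, each $(z,p)\in\Lambda$ lies within distance $c\|p\|$ of a point of $\Lambda'$. Integrating $p\cdot dz$ along the segment between them gives $|f(z)-f_\Lambda|\le c\|p\|^2$ on all of $\Lambda$. Letting $k\to\infty$ shows that $f_\Lambda=\psi^*$.

There are finitely many varieties, so $u_k\le c\|p^k\|^2$ for all large $k$. By (4.5), $u_k$ decreases geometrically. Since $d_k\le(u_k/\rho_1)^{1/2}$, the assertion follows.

(ii) We combine Theorem 3.6 with the standard argument of [1, 3]. Let $\bar x$ be a cluster point of $\{x^k\}$, and put $\theta=\delta/(\delta+1)$. Apply Theorem 3.6 to the bounded set
$$\Omega=\{z:\|x-\bar x\|\le1,\ \psi(z)\le\psi(z^1)\}.$$
For large $k$ with $z^k\in\Omega$, it gives $d_{k-1}\ge c\,u_k^\theta>0$. By concavity,
$$u_k^{1-\theta}-u_{k+1}^{1-\theta}\ge(1-\theta)u_k^{-\theta}\rho_1d_k^2\ge\frac{d_k^2}{Md_{k-1}}$$
for a constant $M>0$. Hence $2d_k\le d_{k-1}+M(u_k^{1-\theta}-u_{k+1}^{1-\theta})$. If $k$ is large and $z^k,\dots,z^{k'}\in\Omega$, summation yields
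$$\sum_{j=k}^{k'}d_j\le d_{k-1}+Mu_k^{1-\theta}. \tag{4.6}$$

Choose a large $k_0$ with $\|x^{k_0}-\bar x\|+d_{k_0-1}+Mu_{k_0}^{1-\theta}<1$. By (4.6) and induction, $z^k\in\Omega$ for all $k\ge k_0$. Thus $\{w^k\}$ has finite length and converges.

Now (4.5) and Theorem 3.6 give $u_k-u_{k+1}\ge c\,u_{k+1}^{2\theta}$. Lemma 2.6 with $\kappa=2\theta-1=(\delta-1)/(\delta+1)$ proves the estimate for $u_k$. Finally, (4.6) and (4.2) give
$$\sum_{j\ge k}d_j\le c\,u_{k-1}^{1/(\delta+1)}=O\big(k^{-1/(\delta-1)}\big).$$

(iii) Here $r_k=\|x^k\|\to\infty$. Put $\lambda=2/(\delta-1)\le2$, and take $B$ from Theorem 3.7 with $K=3\rho_2/\rho_1$. We first show that $u_kr_k^\lambda$ is bounded.

Let $k$ be so large that Theorem 3.7 applies at $z^{k+1}$ and $\varepsilon=d_k/r_{k+1}\le\frac16$. Suppose that $u_{k+1}r_{k+1}^\lambda>B$. Part (b) of that theorem gives
$$\rho_2d_k\ge\|p^{k+1}\|>Ku_{k+1}/r_{k+1}.$$
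Therefore $u_k\ge u_{k+1}+\rho_1d_k^2\ge(1+3\varepsilon)u_{k+1}$. Also $r_k\ge(1-\varepsilon)r_{k+1}$, so
$$u_kr_k^\lambda\ge(1+3\varepsilon)(1-2\varepsilon)\,u_{k+1}r_{k+1}^\lambda\ge u_{k+1}r_{k+1}^\lambda.$$
Thus $u_{k+1}r_{k+1}^\lambda\le\max\{B,u_kr_k^\lambda\}$ for all large $k$, which proves boundedness.

It follows that $r_k\le c\,u_k^{-(\delta-1)/2}$. Theorem 3.7(a) then gives $\|p^k\|\ge c\,u_k^{(\delta+1)/2}$ for large $k$. By (4.5), $u_k-u_{k+1}\ge c\,u_{k+1}^{\delta+1}$, and Lemma 2.6 yields $u_k=O(k^{-1/\delta})$.

By the Cauchy–Schwarz inequality and (4.2),
$$\sum_{j=k}^{2k-1}d_j\le(ku_k/\rho_1)^{1/2}=O\big(k^{\frac12-\frac1{2\delta}}\big).$$
The exponent is positive, so summing over $k=1,2,4,\dots$ proves the bound on $\|x^k\|$. □

Proposition 3.2 turns the theorem into a statement about the defining polynomials.

**Corollary 4.3.** *Theorem 4.2 holds with*

(a) $\delta=(2D-1)^{n+m}$, *if $C$ and $Q$ are described by polynomials of degree at most $D$;*

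(b) $\delta=(2n+1)^s(2m+1)^s$, *if each of $C$ and $Q$ is described by $s$ polynomials of degree at most two;*

(c) $\delta=1$, *if $C$ and $Q$ are finite unions of polyhedra.*

**Remark 4.4.** Part (c) covers the outlier detection and Sudoku models of [29]. The proof of Theorem 4.2 uses the algorithms only through (4.2). It therefore also applies to the CQ algorithm with a fixed stepsize in $(0,1/\|A\|^2)$. As in [29], convergence of $\{y^k\}$ is asserted only for Algorithm 4.2.

We finish by testing the exponents. For integers $a\ge2$ and $b\ge1$, consider the closed plane curves
$$S_a=\{(t,t^a):t\in R\},\qquad H_b=\{(t^{-b},t):t>0\}.$$
The graphs of their normal cones are parametrized by
$$(t,\,t^a,\,-a\lambda t^{a-1},\,\lambda)\quad\text{and}\quad(t^{-b},\,t,\,\lambda t^{b+1},\,b\lambda).$$
Allowing complex $t,\lambda$ and taking closures gives two surfaces on which $\nu\cdot dx$ vanishes.

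A general affine section of codimension two has equations $\varphi_i(t)+\lambda\chi_i(t)=0$, $i=1,2$. Its finitely many points have distinct parameters $t$, and these are roots of the nonzero function $\varphi_1\chi_2-\varphi_2\chi_1$. For $S_a$ this is a polynomial of degree at most $2a-1$. For $H_b$ it is a Laurent polynomial with exponents between $-b$ and $b+2$. Hence
$$\operatorname{nd}(S_a)\le2a-1,\qquad \operatorname{nd}(H_b)\le2b+2. \tag{4.7}$$

**Example 4.5** (both rates in (ii) are attained for every odd $\delta\ge3$). Let $C=S_a$, $A=(0\ \ 1)$, $Q=\{0\}$ and $\delta=2a-1$. Since $Q$ is a point, the two algorithms coincide. Write $x^k=(t_k,t_k^a)$ and take $0<t_0<\frac14$.

By (4.4), $|t_k|$ is nonincreasing, and by (4.3), $|t_{k+1}-t_k|\le2|t_k|^a$. So $t_k>0$ for all $k$. The origin is the only critical point, so $t_k\to0$ and $t_{k+1}/t_k\to1$. The optimality condition of the projection reads
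$$t_k-t_{k+1}=a\,t_{k+1}^{a-1}\big(t_{k+1}^a-(1-\alpha_k)t_k^a\big)=(a\alpha_k+o(1))\,t_k^{2a-1}.$$
Thus the increments of $t_k^{2-2a}$ eventually lie between two positive constants. It follows that
$$\|x^k\|\asymp k^{-\frac1{\delta-1}},\qquad \psi(z^k)\asymp k^{-\frac{\delta+1}{\delta-1}}.$$

**Example 4.6** (the rates in (iii) are nearly attained for every even $\delta\ge4$). Let $C=H_b$, $A=(0\ \ 1)$, $Q=\{-1\}$ and $\delta=2b+2$. Write $x^k=(t_k^{-b},t_k)$. There is no critical point and $t_k$ is nonincreasing, so $t_k\to0$ and $\psi^*=\frac12$. Since $d_k\to0$, we have $t_{k+1}/t_k\to1$. The optimality condition is
$$b\,(t_{k+1}^{-b}-t_k^{-b})=t_{k+1}^{b+1}\big(t_{k+1}-t_k+\alpha_k(1+t_k)\big).$$
Thus the increments of $t_k^{-2b-1}$ eventually lie between two positive constants, and
$$\psi(z^k)-\psi^*\asymp k^{-\frac1{\delta-1}},\qquad \|x^k\|\asymp k^{\frac12-\frac1{2(\delta-1)}}.$$
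These are the bounds of (iii) with $\delta-1$ in place of $\delta$.

**Example 4.7** (the degrees of the two sets multiply). Let $a,b\ge2$ and $n,m\ge3$. Put
$$C=\{(t,v,v^a,\chi(v)):t,v\in R\},\qquad Q=\{(t,t^b,0,\sigma(t)):|t|\le\tfrac12\}.$$
Here $\chi:R\to R^{n-3}$ is polynomial with $\chi(0)=\chi'(0)=0$. The map $\sigma$ takes values in $R^{m-3}$, is continuous and semialgebraic, and has constant norm. Let $A$ keep the first three coordinates and fill the remaining ones with zeros. We claim that Algorithm 4.1 has a sequence with
$$x^k\to0,\qquad \|x^k\|\ge c\,k^{-1/(2ab-2)}. \tag{4.8}$$

For $x\in C$ put $e=v-t^b$, and consider the region where $t>0$ is small and $|e|\le t^{ab}$. Let $y\in P_Q(Ax)$ have parameter $t'$. Then $|t'-t|\le|e|$, and
$$g=A^T(Ax-y)=(g_1,g_2,v^a,0),\qquad g_2=(1+o(1))e,\quad g_1=-b\,t'^{\,b-1}g_2.$$
Here and below the estimates are uniform as $t\to0$. In particular $\|g\|\asymp t^{ab}$.

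Let $x^+$ be the next iterate, obtained with stepsize $\alpha$. The vector $x^+-x+\alpha g$ is normal to $C$ at $x^+$ and has norm at most $\|g\|$. The tangent plane of $C$ at the origin is the $(t,v)$-plane, so the first two coordinates of this vector are $o(t^{ab})$. Hence
$$t^+=t+o(t^{ab}),\qquad e^+=(1-\alpha)e+o(t^{ab}).$$
Since $\alpha\le1$ is bounded away from zero, we get $t/2\le t^+\le2t$ and $|e^+|\le(t^+)^{ab}$ for small $t$.

Put $F(x)=\frac12\operatorname{dist}(Ax,Q)^2-\frac12\|\sigma\|^2$. In the region, $F=\frac12\|g\|^2\asymp t^{2ab}$. By (4.4), $F(x^{k+1})\le F(x^k)-\rho_1d_k^2$. By induction, a sequence that starts in the region with small $t_0$ stays in it and satisfies $t_k\le c\,t_0$.

By Theorem 4.2 this sequence converges. Suppose that its limit has $t>0$. Criticality gives $g_1=0$ and $g_2+av^{2a-1}=0$. Since $t'>0$, we get $g_2=0$ and then $v=0$, which is impossible in the region. So $x^k\to0$.

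For large $k$, let $j<k$ be the last index with $t_j\ge2t_k$. Then $t_j\le4t_k$, and the Cauchy–Schwarz inequality gives
$$t_k\le t_j-t_k\le\big(kF(x^j)/\rho_1\big)^{1/2}\le c\sqrt k\,t_k^{ab}.$$
This proves (4.8). We use it in two ways.

(1) Take $n=m=3$. By (4.7) and Proposition 3.2(ii), we may use $\delta=(2a-1)(2b-1)$; the endpoints of $Q$ contribute only varieties of degree one. Since $\delta-1<2(2ab-2)$, the exponent $1/(\delta-1)$ is within a factor of two of the best possible under these two degree bounds.

(2) Take $n\ge3$, $m\ge4$ and $D\ge2$, and use chains of powers as in [20]. Let $a=D^{n-2}$, $b=D^{m-3}$ and $\chi(v)=(v^D,\dots,v^{D^{n-3}})$. Let $\sigma(t)$ consist of $t^D,\dots,t^{D^{m-4}}$ and one nonnegative coordinate that makes its norm equal to one. Then $C$ and $Q$ are described by polynomials of degree at most $D$, and
$$\|x^k\|\ge c\,k^{-1/(2D^{n+m-5}-2)}.$$
So the exponential dependence on $n+m$ in Corollary 4.3(a) cannot be avoided in general. The exact worst-case denominator lies between $2D^{n+m-5}-2$ and $(2D-1)^{n+m}-1$, and we do not determine it.

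## References

[1] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009) 5–16.

[2] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality, *Math. Oper. Res.* 35 (2010) 438–457.

[3] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013) 91–129.

[4] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, *Forum Math. Sigma* 12 (2024).

[5] G. C. Bento, B. S. Mordukhovich, T. S. Mota and A. Soubeyran, Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization, arXiv:2601.22850.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

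[7] J. M. Borwein, G. Li and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optim.* 24 (2014) 498–527.

[8] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* 18 (2002) 441–453.

[9] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994) 221–239.

[10] C. Chen, T. K. Pong, L. Tan and L. Zeng, A difference-of-convex approach for split feasibility with applications to matrix factorizations and outlier detection, *J. Global Optim.* 78 (2020) 107–136.

[11] D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Ann. Polon. Math.* 87 (2005) 51–61.

[12] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. R. Thomas, The Euclidean distance degree of an algebraic variety, *Found. Comput. Math.* 16 (2016) 99–149.

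[13] L. Ein and R. Lazarsfeld, A geometric effective Nullstellensatz, *Invent. Math.* 137 (1999) 427–448.

[14] W. Fulton, *Intersection Theory*, 2nd ed., Springer, Berlin, 1998.

[15] A. Gibali, S. Sabach and S. Voldman, Non-convex split feasibility problems: models, algorithms and theory, *Open J. Math. Optim.* 1 (2020) 1–15.

[16] V. Grandjean, On the limit set at infinity of a gradient trajectory of a semialgebraic function, *J. Differential Equations* 233 (2007) 22–41.

[17] J. Gwoździewicz, The Łojasiewicz exponent of an analytic function at an isolated zero, *Comment. Math. Helv.* 74 (1999) 364–375.

[18] R. Hartshorne, *Algebraic Geometry*, Springer, New York, 1977.

[19] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* 24 (1983) 239–277.

[20] J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* 38 (1999) 213–221.

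[21] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* 152 (2000) 763–792.

[22] D. T. Lê and B. Teissier, Limites d'espaces tangents en géométrie analytique, *Comment. Math. Helv.* 63 (1988) 540–578.

[23] M. Lejeune-Jalabert and B. Teissier, Clôture intégrale des idéaux et équisingularité, *Ann. Fac. Sci. Toulouse Math.* 17 (2008) 781–859.

[24] G. Li, B. S. Mordukhovich, T. T. A. Nghia and T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Math. Program.* 168 (2018) 313–346.

[25] G. Li and T. K. Pong, Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.* 18 (2018) 1199–1232.

[26] H. Ochiai, Y. Sekiguchi and H. Waki, Exact convergence rates of alternating projections for nontransversal intersections, arXiv:2108.06026.

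[27] B. Qu and N. H. Xiu, A note on the CQ algorithm for the split feasibility problem, *Inverse Problems* 21 (2005) 1655–1665.

[28] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[29] Y. Yang, B. Qu and M. Qiu, A projection algorithm for non-convex split feasibility problem, *Pac. J. Optim.* 20 (2024) 45–57.
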